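# Queries and Combinations of Horn Formulas

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, queries, monotone DNF, Horn formulas

**Abstract.** Angluin (1988) showed that monotone DNF formulas can be identified in polynomial time with membership and equivalence queries. Her theorem has since been extended to a single Horn formula, and separately to any Boolean function of a fixed number of monotone DNF formulas. We give a deterministic polynomial time algorithm for a class that strictly contains both. It identifies any Boolean function of two Horn formulas and a fixed number of monotone DNF formulas. It also identifies any monotone combination, and any decision list, of a fixed number of Horn DNF formulas. In particular, disjunctions of $k$ Horn sentences can be identified in polynomial time for every fixed $k$.

## 1. Introduction

The judgments of an expert may rest on several sets of rules at once. One set may be an alternative to another, or may describe its exceptions. A learning system sees only the final judgment and is not told which rules produced it. We ask when such a concept can still be learned efficiently by queries.

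The unknown concept is a Boolean function $f$ of $n$ variables. Two of the oracles of Angluin (1988) are available:

- *Membership.* Given an assignment $x$, the oracle returns $f(x)$.
- *Equivalence.* Given a hypothesis $h$, the oracle either confirms that $h=f$ or returns an arbitrary *counterexample*, an assignment on which $h$ and $f$ differ.

Theorem 1 of Angluin (1988), which builds on an algorithm of Valiant (1984), states that these queries suffice to identify a monotone DNF formula exactly in polynomial time.

A *Horn DNF formula* may have one negated variable in each term. Its negation is a *Horn sentence*, that is, a conjunction of Horn clauses. We consider targets of the form

$$f=F(\phi_1,\ldots,\phi_d),$$

where the $\phi_i$ are Horn DNF formulas with at most $m$ terms each. The number $d$ is fixed, and both $F$ and the $\phi_i$ are unknown. Our main result, Theorem 1 in Section 4, identifies $f$ in time polynomial in $n$ and $m$ in each of the following cases.

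(a) $F$ is monotone.

(b) $F$ is a decision list with unnegated tests: "if $\phi_d$ then $c_d$, else if $\phi_{d-1}$ then $c_{d-1}$, ..., else $c_0$."

(c) $F$ is arbitrary, and all but at most two of the $\phi_i$ are monotone.

Our hypotheses are Boolean formulas of polynomial size. They need not have the same form as the target.

### 1.1 An example: Two rule bases

Suppose that a case is acceptable if it is consistent with at least one of two rule bases. Let a case consist of three bit strings $u,v,w$ of equal length. The first base has the rules $u_i\to v_i$ and $v_i\to u_i$, and the second has the rules $v_i\to w_i$ and $w_i\to v_i$. The unacceptable cases are given by

$$f=[u\ne v]\wedge[v\ne w],$$

a conjunction of two Horn DNF formulas.

With a single rule base, the bitwise AND of two acceptable cases is acceptable. This fails here: for strings of length one, $(1,1,0)$ and $(0,1,1)$ are acceptable and $(0,1,0)$ is not. Hence $f$ has no Horn DNF formula of any size.

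Nor is $f$ a function of a fixed number of monotone formulas. Set $w$ to all ones and turn on $u_1,v_1,u_2,v_2,\ldots$ in order. The value of $f$ changes $\Omega(n)$ times, while a function of $d$ monotone formulas changes at most $d$ times.

### 1.2 Earlier methods

Two extensions of Angluin's theorem are closest to ours. Angluin, Frazier, and Pitt (1992) identify one Horn formula in polynomial time, which is the case $d=1$. Bshouty (2025) identifies $F(\phi_1,\ldots,\phi_d)$ when *every* $\phi_i$ is monotone, in time $O(n^2)(s/d+1)^d$, where $s$ is the total number of terms.

Related classes built from monotone or unate formulas are studied by Bshouty (1995), Feigelson and Hellerstein (1998), and Guijarro, Lavín, and Raghavan (2001). Hermo and Ozaki (2018) extend the Horn algorithm in another direction, to multivalued dependencies. Disjunctions of Horn sentences are studied as a representation by Eiter, Ibaraki, and Makino (2001). We know of no earlier polynomial time identification algorithm even for the disjunction of two Horn sentences.

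We borrow two ideas. Keeping a list of examples, and intersecting just one of them with each counterexample, is the method of Angluin, Frazier, and Pitt. Learning a function through its restrictions is a standard form of divide and conquer (Bshouty, 1997). What we add is a rule for choosing the example to refine, a bound on the list that survives the failure seen in Section 1.1, and a way to make use of lists that do grow too long.

## 2. Combinations of Horn formulas

### 2.1 Terms and patterns

We identify an assignment with the subset of $\{1,\ldots,n\}$ that it makes true. A *Horn term* is a pair $(P,b)$ with $P\subseteq\{1,\ldots,n\}$ and $b\in\{0,1,\ldots,n\}-P$. It is satisfied by $x$ if $P\subseteq x$ and $b\notin x$. We call $P$ its *positive part*. No assignment contains $0$, so the terms $(P,0)$ are the monotone terms.

Fix a representation $f=F(\phi_1,\ldots,\phi_d)$, together with a set $G$ of indices whose formulas contain only monotone terms. The *pattern* of $x$ is

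$$\pi(x)=\{i:\phi_i(x)=1\}.$$

We regard $F$ as a function of patterns and call $c=F(\emptyset)$ the *default value*. A pattern $V$ is *active* if $F(V)\ne c$, and an assignment is active if its pattern is. Given $c$, one membership query decides whether an assignment is active. The algorithm never sees the patterns themselves.

For patterns $V$ and $V'$ define

$$V*V'=(V\cap V')\cup\big((V\cup V')-G\big).$$

Call $x$ *fresh* for a family $\mathcal A$ of assignments if there is no $A\in\mathcal A$ and no term $(P,b)$ of any $\phi_i$ such that $x$ satisfies $(P,b)$ and $P\subseteq A\subseteq x$.

**Lemma 1** *Let $s$ and $x$ be assignments.*

1. *If $s$ satisfies $(P,b)$ and $P\subseteq x$, then $s\cap x$ satisfies $(P,b)$.*
2. *If $s\cap x$ satisfies $(P,b)$, then so does $s$ or $x$.*
3. *$\pi(s\cap x)\subseteq\pi(s)*\pi(x)$.*
4. *If $s$ and $x$ are fresh for $\mathcal A$, then so is $s\cap x$.*

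PROOF: Part 1 is immediate. In part 2, both assignments contain $P$, and one of them omits $b$. Part 3 follows from part 2 and the fact that a monotone formula true on $s\cap x$ is true on both $s$ and $x$.

For part 4, suppose that $s\cap x$ satisfies a term $(P,b)$ of some $\phi_i$, and that $P\subseteq A\subseteq s\cap x$ with $A\in\mathcal A$. One of $s$ and $x$ satisfies the term, and it also contains $A$, so it is not fresh. ∎

### 2.2 Gradings

The three cases of the introduction share one property, which is all that the algorithm needs.

A *grading of height $r$* assigns to each active pattern $V$ a grade $\rho(V)\in\{1,\ldots,r\}$. Two conditions must hold whenever $U,V,V'$ are active and $U\subseteq W\subseteq V*V'$.

(G1) $\rho(U)\le\max\{\rho(V),\rho(V')\}$.

(G2) Suppose that equality holds in (G1), that $U\subseteq V$, and that either $U\subseteq V'$ or $U\cap V'$ has an element outside $G$. Then $W$ is active.

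The grade of an active assignment is the grade of its pattern.

Let $\mathcal C(d,r,m)$ be the class of functions that have a representation by $d$ formulas of at most $m$ terms each, in which $F$ and every function obtained from $F$ by fixing arguments to 1 have gradings of height $r$. An index whose argument is fixed is deleted from $G$.

**Lemma 2** *The target belongs to $\mathcal C(d,r,m)$ with $r=1$ in case (a), $r=d$ in case (b), and $r=2d$ in case (c).*

PROOF: Each case is preserved when an argument is fixed to 1. In case (b), fixing argument $i$ replaces $c_0,\ldots,c_{i-1}$ by $c_i$. So it is enough to grade $F$ itself.

*Case (a).* Every superset of an active pattern is active, so we may take $\rho=1$.

*Case (b).* For nonempty $V$ we have $F(V)=c_{\max V}$. Put $\rho(V)=\max V$. Condition (G1) holds because $U\subseteq V\cup V'$. If it holds with equality, then $\max W=\max U$, so $W$ is active.

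*Case (c).* Choose $G$ to omit at most two indices. Let $\tau(V)$ be 1 if $V$ has an element outside $G$, and 0 otherwise. Put

$$\rho(V)=2|V\cap G|+\tau(V).$$

Active patterns are nonempty, so $1\le\rho(V)\le 2d$. The set $U\cap G$ is contained in both $V$ and $V'$. If $\tau(U)=1$, then $\tau(V)=1$ or $\tau(V')=1$. This gives (G1).

Now assume the hypotheses of (G2). Since $\rho(U)\ge\rho(V)$ and $\rho(U)\ge\rho(V')$, the four patterns $U,V,V',W$ have the same intersection with $G$. If $\tau(U)=0$, then $\tau(V)=\tau(V')=0$, and so $W=U$.

Suppose that $\tau(U)=1$ and $W\ne U$. Then there are exactly two indices $i,j$ outside $G$, with $U-G=\{i\}$ and $W-G=\{i,j\}$. The hypotheses put $i$ in both $V$ and $V'$. One of these also contains $j$ and therefore equals $W$. Thus $W$ is active. ∎

## 3. Membership queries

In this section we construct a procedure that is fed active assignments and *posts* assignments of its own. We show that it cannot be fed fresh assignments for more than polynomially many steps. We assume here that the default value $c$ is known and that $F$ has a grading. Put

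$$L=(n+1)(m+1)^d.$$

### 3.1 A list strategy: Refine the smallest

The procedure keeps a list of *entries*, initially empty. The value of each entry is an assignment.

When $x$ is fed, call an entry with value $s$ *eligible* if $s\not\subseteq x$ and $f(s\cap x)\ne c$. If there are eligible entries, choose one with $|s|$ as small as possible and replace its value by $s\cap x$. If there are none, create a new entry with value $x$. In either case, post the new value.

Each step changes exactly one entry. An entry shrinks whenever it changes, so it takes at most $n+1$ values.

**Lemma 3** *Suppose that each assignment fed to the list is active, has grade at most $j$, and is fresh for the values posted before it. Then at all times every entry is active and has grade at most $j$, and at most $L$ entries have grade exactly $j$.*

PROOF: Entries are active by construction. Their grades are at most $j$ by induction, using part 3 of Lemma 1 and (G1).

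Fix a time $T$ and consider an entry $e$ whose grade at that time is $j$. From each formula true on its value at time $T$, select one term that the value satisfies. Call this selection the *signature* of $e$. There are at most $(m+1)^d$ possible signatures.

Every value of $e$ up to time $T$ contains the positive parts of all the terms in its signature. Let $a(e)$ be the first step after which the value of $e$ satisfies all these terms, and let $z(e)$ be the size of that value. The entry is created or changed at step $a(e)$. Since it only shrinks, it continues to satisfy the terms until time $T$.

We claim that two such entries with the same signature have different values of $z$. As $0\le z\le n$, this will prove the lemma.

Let $e$ and $e'$ be distinct entries with the same signature. Their patterns at time $T$ are then the same active pattern $U$, of grade $j$. Only one entry changes at each step, so we may assume $a(e)<a(e')$. Let $x$ be the assignment fed at step $a(e')$, and let $s$ be the value of $e$ just before that step. Put

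$$V=\pi(s),\qquad V'=\pi(x),\qquad W=\pi(s\cap x).$$

We show that $e$ is eligible at this step. The value $s$ satisfies every term of the signature, so $U\subseteq V$. The assignment $x$ contains the new value of $e'$, and hence the positive part of every term of the signature. There are two possibilities.

- If $e'$ is created at this step, then $x$ satisfies every term of the signature, and $U\subseteq V'$.
- Otherwise some term $(P,b)$ of the signature is satisfied by the new value of $e'$ and not by the old one. The old value contains $P$, so it must contain $b$. Hence $b\ne0$ and $b\notin x$. Thus $x$ satisfies this term, and the index of its formula lies in $U\cap V'$ and outside $G$.

Since $U$ is nonempty, in both cases $x$ satisfies a term whose positive part is contained in $s$. The value $s$ has been posted and $x$ is fresh, so $s\not\subseteq x$.

By parts 1 and 3 of Lemma 1, $U\subseteq W\subseteq V*V'$. The patterns $V$ and $V'$ are active with grades at most $j=\rho(U)$, so (G1) holds with equality. By (G2), $W$ is active. Hence $e$ is eligible.

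It follows that $e'$ is not created at this step. It is chosen as a smallest eligible entry, so its old value has size at most $|s|$, and it then shrinks. Therefore

$$z(e')<|s|\le z(e),$$

as claimed. ∎

### 3.2 Removing the highest grade

If there is only one grade, Lemma 3 bounds the whole list. Otherwise entries of lower grade may accumulate. In a long list, however, nearly all the entries have lower grade, and they can serve as examples for a simpler problem. We cannot tell which entries are the exceptions, so we run many copies of the simpler problem. At least one copy will never receive an exception.

Define $N_0=1$, and for $j\ge1$ define

$$K_j=LN_{j-1}+1,\qquad N_j=(n+1)K_jN_{j-1}.$$

Since $N_j\le 2(n+1)LN_{j-1}^2$, induction gives

$$N_j\le\big(2(n+1)^2(m+1)^d\big)^{2^j-1}.\tag{1}$$

We define procedures $S_0,S_1,\ldots$, which we call *sieves*. The sieve $S_0$ does nothing. For $j\ge1$, the sieve $S_j$ has one list, managed as in Section 3.1, and $K_j$ copies of $S_{j-1}$. Each assignment fed to $S_j$ goes to its list. When the list reaches $K_j$ entries, the value of the $i$th entry is fed to the $i$th copy, for every $i$. The list is then emptied, which ends a *round*. The copies keep their state from round to round, and whatever they post counts as posted by $S_j$.

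A sequence fed to $S_j$ is *legal* if each member is active, has grade at most $j$, and is fresh for everything that $S_j$ has posted before it.

**Lemma 4** *No legal sequence for $S_j$ has length $N_j$. Moreover, for any function $f$ and any $t$ assignments fed to it, $S_j$ performs at most $jt$ list steps in all, and so posts at most $jt$ assignments.*

PROOF: We use induction on $j$. No active assignment has grade 0, so both statements hold for $j=0$.

Let $j\ge1$. A round consumes at least $K_j$ assignments and passes exactly $K_j$ to the copies. So the copies together receive at most $t$ assignments, and the number of list steps is at most $t+(j-1)t$.

Now suppose that a legal sequence has length $N_j$. A round is completed within $(n+1)K_j$ steps, so at least $N_{j-1}$ rounds are completed. Consider the first $N_{j-1}$ of them. By Lemma 3, each passes on only active assignments of grade at most $j$, and at most $L$ of these have grade $j$. Since $K_j>LN_{j-1}$, some copy receives an assignment of grade less than $j$ in every one of these rounds.

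The assignment that this copy receives at the end of a round is an intersection of assignments fed to $S_j$ during that round. The copy posts only at the ends of rounds, so each of those assignments is fresh for everything the copy has posted so far. By part 4 of Lemma 1, so is their intersection. The copy has therefore received a legal sequence of length $N_{j-1}$, contrary to the induction hypothesis. ∎

## 4. Equivalence queries

It remains to obtain fresh assignments. An assignment that is not fresh lies in a subcube, determined by a posted assignment, on which one of the $\phi_i$ is constantly true. On that subcube the target is a function of $d-1$ formulas and can be learned recursively.

### 4.1 The identification algorithm

**Theorem 1** *For all fixed $d$ and $r$, a deterministic algorithm using membership and equivalence queries exactly identifies every function in $\mathcal C(d,r,m)$ in time polynomial in $n$ and $m$. In particular, for every fixed $d$, the function $F(\phi_1,\ldots,\phi_d)$ of Horn DNF formulas can be identified in polynomial time if (a) $F$ is monotone, or (b) $F$ is a decision list with unnegated tests, or (c) all but at most two of the $\phi_i$ are monotone.*

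PROOF: The second statement follows from the first by Lemma 2. To prove the first, assume for now that $m$ is known.

We construct a learner $A_d$ that holds a hypothesis and revises it, using membership queries, each time it is given a counterexample. We show by induction that if the target is in $\mathcal C(d,r,m)$, then $A_d$ can be given at most $B_d$ counterexamples, where

$$B_0=1,\qquad B_d=6r(n+1)NB_{d-1}.\tag{2}$$

Here $N$ is the number $N_r$ of Section 3.2, computed for $d$ formulas. The learner $A_0$ begins with the constant 0 and changes to the constant 1 after a counterexample.

*Restrictions.* For a Horn term $(A,b)$, define

$$f_{A,b}(x)=f\big((x\cup A)-\{b\}\big).$$

This function agrees with $f$ on the assignments that satisfy $(A,b)$. A membership query for it costs one membership query for $f$.

Call $(A,b)$ *valid* if some $\phi_i$ has a term $(P,b)$ with $P\subseteq A$. The substitution then makes $\phi_i$ constantly true. Each of the other formulas remains a Horn DNF formula with at most $m$ terms, and remains monotone if it was monotone. Hence $f_{A,b}\in\mathcal C(d-1,r,m)$ whenever $(A,b)$ is valid.

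*The learner.* For $d\ge1$, the learner $A_d$ makes up to two *attempts*. It guesses $c=0$ in the first and $c=1$ in the second. An attempt starts with a new sieve $S_r$ and an empty sequence of *tests*. Each test is a Horn term $(A,b)$ and has its own copy of $A_{d-1}$, whose target is $f_{A,b}$.

The hypothesis is a decision list. On input $x$ it finds the first test that $x$ satisfies and evaluates the hypothesis of that test's learner. If $x$ satisfies no test, the value is $c$.

A counterexample $x$ is handled as follows.

1. Suppose that $x$ satisfies some test. Then it is a counterexample for the learner of the first such test. If that learner has already received $B_{d-1}$ counterexamples, delete the test. Otherwise give $x$ to that learner.
2. Suppose that $x$ satisfies no test, so that $f(x)\ne c$. Call $x$ *unclaimed*. If it is the $N$th unclaimed counterexample of this attempt, abandon the attempt. Otherwise feed it to the sieve. For each assignment $A$ that is posted as a result, and each $b\in\{0,\ldots,n\}-A$, add the test $(A,b)$ with a new learner.

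If both attempts are abandoned, the learner adopts a constant hypothesis and does nothing further. Thus it is well defined for every target, including those of invalid tests.

*The correct attempt is never abandoned.* Let $f\in\mathcal C(d,r,m)$, and consider the attempt in which $c=F(\emptyset)$. By the induction hypothesis, no valid test is ever deleted.

Let $x$ be an unclaimed counterexample. It is active, and so has grade at most $r$. Suppose that it is not fresh. Then it satisfies a term $(P,b)$ of some $\phi_i$, with $P\subseteq A\subseteq x$ for some posted $A$. As $b\notin x$, we have $b\notin A$, so the test $(A,b)$ was added when $A$ was posted. This test is valid and is therefore still present. But $x$ satisfies it, which is impossible for an unclaimed counterexample.

The unclaimed counterexamples thus form a legal sequence for $S_r$. By Lemma 4, an $N$th one never arrives.

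*The number of counterexamples.* In either attempt there are at most $N$ unclaimed counterexamples. By Lemma 4, at most $rN$ assignments are posted, so at most $r(n+1)N$ tests are added. Each test accounts for at most $B_{d-1}+1$ counterexamples. The total is at most

$$2\big(N+r(n+1)N(B_{d-1}+1)\big)\le B_d.$$

This completes the induction. If each hypothesis of $A_d$ is submitted to the equivalence oracle, the target is identified within $B_d+1$ equivalence queries.

*Running time.* The bounds in this paragraph hold for any target. By induction, a hypothesis contains at most $B_d$ tests, counting those of the subordinate learners. A counterexample is passed down through at most $d$ learners and is fed to the sieve of at most one of them. That sieve performs at most $rN$ list steps in its lifetime, each with at most $K_r\le N$ membership queries. So each counterexample is handled in time polynomial in $n$ and $B_d$. By (1) and (2),

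$$B_d\le\big((n+1)(m+1)\big)^{O(2^rd^2)}.$$

Finally, if $m$ is unknown, try the values $1,2,4,\ldots$ in turn, starting again whenever the corresponding bound $B_d$ is exceeded. The process stops no later than the first value that is at least $m$, so the time remains polynomial. ∎

### 4.2 Disjunctions of Horn sentences

In case (a) there is only one grade. The bound is then much smaller, and the hypotheses can be put in normal form.

**Theorem 2** *Let $F$ be monotone and let $m$ be known. For fixed $d$, the function $F(\phi_1,\ldots,\phi_d)$ can be identified in polynomial time with at most*

$$1+12^d(n+1)^{3d}(m+1)^{d(d+1)/2}$$

*equivalence queries. Each hypothesis is a DNF formula with at most $d$ negated variables per term. The same bounds hold for a disjunction of $d$ Horn sentences of at most $m$ clauses each, using CNF hypotheses with at most $d$ unnegated variables per clause.*

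PROOF: Take $r=1$ and modify every level of the learner in two ways. First, replace the second attempt by the constant hypothesis 1. This suffices because a monotone $F$ with $F(\emptyset)=1$ is constant. Second, in the first attempt let the hypothesis be the disjunction, over all present tests, of the test conjoined with its learner's hypothesis. By induction this expands to a DNF formula with at most $B_d$ terms, each having at most $d$ negated variables.

Given a counterexample $x$, look for a test satisfied by $x$ whose learner is wrong on $x$, and apply step 1 to that test. If $f(x)=0$, such a test exists. If $f(x)=1$, every test satisfied by $x$ qualifies. So if none is found, then $f(x)=1$ and $x$ satisfies no test, and we apply step 2.

The analysis of Theorem 1 now applies without change. With $r=1$, (1) and (2) give

$$B_d\le12(n+1)^3(m+1)^dB_{d-1},$$

which yields the stated bound.

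The complement of a disjunction of $d$ Horn sentences is a conjunction of $d$ Horn DNF formulas. Negating the hypotheses and the membership answers gives the last statement. ∎

### 4.3 Other domains

Several further classes fall under Theorem 1. Throughout, $k$ is fixed.

*Horn sentences with arbitrary clauses added.* Any clause says that a conjunction of variables implies a disjunction of variables, so it is a function of two monotone DNF formulas. Case (c) therefore covers a Horn sentence conjoined with $k$ arbitrary clauses. It also covers the difference and the symmetric difference of two such sentences.

*Rules with nested exceptions.* Consider a decision list of any length whose tests are Horn terms and whose outputs alternate at most $k$ times. A run of tests with the same output is one Horn DNF formula, so case (b) applies.

*A panel of experts.* Frazier, Goldman, Mishra, and Pitt (1996) consider a teacher who holds several concepts, gives their common answer when they agree, and otherwise answers "don't know." Suppose that the concepts are $k$ Horn sentences. The teacher's answer determines, and is determined by, the values of their conjunction and their disjunction. Run one learner for each. Any counterexample to the resulting three-valued hypothesis is a counterexample for one of the two learners, and a membership query tells which. So the teacher's classification can be identified in polynomial time.

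By the transformation in Section 2.4 of Angluin (1988), all the Boolean classes above can also be *pac*-identified in polynomial time, under any distribution, from random examples and membership queries.

## 5. Summary, remarks, and open questions

Table 1 compares the classes $F(\phi_1,\ldots,\phi_d)$ identified in polynomial time here with those of the closest earlier results.

*Table 1.* Combinations of Horn DNF formulas identified in polynomial time.

| *number of formulas* | *non-monotone formulas* | *function $F$* | *reference* |
|---|---|---|---|
| one | none | identity | Angluin (1988) |
| one | one | identity | Angluin, Frazier, & Pitt (1992) |
| any fixed number | none | arbitrary | Bshouty (2025) |
| any fixed number | at most two | arbitrary | Theorem 1(c) |
| any fixed number | unrestricted | monotone | Theorems 1(a) and 2 |
| any fixed number | unrestricted | decision list, unnegated tests | Theorem 1(b) |

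The improvement is in the class of concepts. On the classes that they cover, the earlier algorithms are faster, and the first two use hypotheses from the target class. The degree of our polynomial is $O(d^2)$ in case (a) and $2^{O(d)}$ in cases (b) and (c). Can it be made linear in $d$?

Two natural further extensions would imply an algorithm for general CNF formulas. First, every clause is a Horn DNF formula, so case (a) with unbounded $d$ contains all CNF formulas. Second, a disjunction of two Horn sentences is a CNF formula with at most two unnegated variables per clause, and Angluin, Frazier, and Pitt (1992) observe that the class of *all* such formulas is as hard to learn as CNF. Under cryptographic assumptions, membership queries do not help to predict general CNF formulas (Angluin & Kharitonov, 1995).

We have not settled the case of an arbitrary function of three or more non-monotone Horn formulas. The simplest instance we leave open is $\phi_1\wedge\neg(\phi_2\wedge\phi_3)$. Can it be identified in polynomial time?
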